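# The B-subdifferential of the Kanzow–Kleinmichel reformulation of the NCP and an inverse function theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many Newton-type methods for the nonlinear complementarity problem NCP($F$) solve a nonsmooth system built from the Fischer–Burmeister function or its one-parametric extension. Their fast convergence rests on BD-regularity, that is, nonsingularity of the B-subdifferential. We prove that, for continuously differentiable $F$, BD-regularity alone gives this system a Lipschitz local inverse. There is exactly one exception: a degenerate index $i$ at which $\nabla F_i$ is a negative multiple of the $i$th unit vector. No convexification, orientation or index hypothesis is needed, and the theorem covers cases in which Clarke's inverse function theorem does not apply. We also determine the B-subdifferential exactly when $F$ is affine or its Jacobian satisfies a generic transversality condition. Otherwise we give inner and outer bounds, both of which are attained. Finally, under a linear independence assumption and apart from the same exception, all sufficiently small parameters destroy BD-regularity at a solution that is b-regular but not strongly regular.

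**Keywords:** nonlinear complementarity problem; NCP-function; B-subdifferential; BD-regularity; inverse function theorem

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The problem NCP($F$) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$

No monotonicity or $P_0$-property is assumed unless it is stated.

**Definition 1** An *NCP-function* is a function $\phi:\mathbb R^2\to\mathbb R$ whose zero set is the union of the two nonnegative half-axes.

We work with the family of Kanzow and Kleinmichel [1],

$$\phi_\lambda(p,q)=\sqrt{(p-q)^2+\lambda pq}-p-q,\qquad 0<\lambda<4. \tag{1}$$

Its member $\phi_2$ is the Fischer–Burmeister function [2]. The solutions of NCP($F$) are the zeros of

$$\Phi_\lambda(x)=\big(\phi_\lambda(x_i,F_i(x))\big)_{i=1}^n .$$

Semismooth Newton methods replace the Jacobian of $\Phi_\lambda$ by an element of the B-subdifferential $\partial_B\Phi_\lambda$. The standard hypothesis for their superlinear convergence is that all such elements are nonsingular at the solution [1, 3, 4]. This hypothesis is called BD-regularity.

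Xie and Deng [5] asked for an exact description of $\partial_B\Phi_\lambda$ at points of nondifferentiability. They based their algorithms on an inner and an outer estimate of it, and reported that small values of $\lambda$ performed best on their test problems. For the minimum of two affine maps, the B-subdifferential is finite and has been described by Dussault, Gilbert and Plaquevent-Jourdain [6]. For $\Phi_\lambda$ it is usually a continuum.

Behind this question lies another one: what does BD-regularity of $\Phi_\lambda$ mean? It follows from Robinson's strong regularity [1, 7], and it implies that the solution is isolated [3]. Its relations with other standard conditions were studied by Izmailov and Kurennoy [8]. For a general Lipschitz map, however, BD-regularity is far from giving invertibility. Clarke's theorem [9] requires nonsingularity of the whole convex hull of the B-subdifferential. The theorems of Gowda [10] and of Pang, Sun and Sun [11] require conditions on orientation and on the topological index.

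Our main result, Theorem 12, shows that none of these extra conditions is needed for $\Phi_\lambda$. Apart from one explicit exception, BD-regularity is equivalent to the existence of a Lipschitz local inverse. Two consequences follow.

- Metric regularity and Lipschitz invertibility of $\Phi_\lambda$ always coincide. This parallels the theorem of Dontchev and Rockafellar [12] for polyhedral variational inequalities.
- Apart from the exception, a BD-regular solution survives every small continuous perturbation of $F$. The corresponding statement for the minimum function is false.

The proof examines the map around subspaces of codimension two. This idea comes from the theory of piecewise affine homeomorphisms, in particular from Kuhn and Löwen [13]. Here the definition of an NCP-function itself rules out branching around such subspaces.

Section 3 answers the question of [5]. Section 4 proves the inverse function theorem. Section 5 studies the dependence on $\lambda$ and gives, for every $\lambda$, an example to which our theorem applies and Clarke's does not.

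## 2 Preliminaries

Norms are Euclidean, and $e_i$ is the $i$th unit vector.

**Definition 2** For a locally Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^n$, the set $\partial_B\Phi(\bar x)$ consists of all limits of $\Phi'(x^k)$ along differentiability points $x^k\to\bar x$. Its convex hull is the Clarke subdifferential $\partial\Phi(\bar x)$. The map is *BD-regular* at $\bar x$ if every element of $\partial_B\Phi(\bar x)$ is nonsingular.

**Definition 3** The map $\Phi$ is *Lipschitz invertible* at $\bar x$ if it maps a neighbourhood of $\bar x$ bijectively onto a neighbourhood of $\Phi(\bar x)$ and the inverse is Lipschitz. It is *metrically regular* at $\bar x$ if, for some $k$,

$$\operatorname{dist}(x,\Phi^{-1}(y))\le k\|\Phi(x)-y\|$$

for all $x$ near $\bar x$ and $y$ near $\Phi(\bar x)$.

The function $\phi_\lambda$ is Lipschitz, positively homogeneous and smooth away from the origin. For $u\ne0$ write

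$$(a(u),b(u))=-\nabla\phi_\lambda(u)^T,\qquad \kappa=\sqrt\lambda/2\in(0,1).$$

**Lemma 4**

(i) *We have $a(u),b(u)\ge0$. Moreover, $a(u)=0$ exactly on the positive multiples of $(1,0)$, where $b(u)=2-\lambda/2$. The symmetric statement holds for $b$ and $(0,1)$.*

(ii) *For $t>0$, the equality $a(u)=t^2b(u)$ holds exactly on the positive multiples of the two vectors $\pm(1,1)+\kappa(1/t,t)$.*

(iii) *As $\lambda\to0$, the pair $(a(p,q),b(p,q))$ tends to $(0,2)$ if $p>q$, and to $(2,0)$ if $p<q$.*

*Proof* Let $N$ be the square root in (1). It is a norm induced by an inner product, and

$$N\,\partial_pN=p+(\lambda/2-1)q,\qquad N^2-(N\,\partial_pN)^2=\lambda(4-\lambda)q^2/4 .$$

These identities and their symmetric counterparts give (i) and (iii).

Squaring shows that $\phi_\lambda(p,q)=-(4-\lambda)s/2$ is equivalent to

$$(p-s)(q-s)=\kappa^2s^2,\qquad p\ge s,\quad q\ge s .$$

Off the nonnegative half-axes we have $s\ne0$, and by homogeneity we may take $s=\pm1$. The level curve is then parametrized by $s(1,1)+\kappa(1/t,t)$, $t>0$. Its tangent $(-1/t^2,1)$ is orthogonal to the gradient, which gives (ii). □

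Fix $\bar x\in\mathbb R^n$, not necessarily a solution. Put

$$J=F'(\bar x),\qquad G_i(x)=(x_i,F_i(x)),\qquad \beta=\{i: G_i(\bar x)=0\},$$

and let $P_i=G_i'(\bar x)$, so that $P_iz=(z_i,(Jz)_i)$. The indices in $\beta$ are called *degenerate*. For $S\subseteq\beta$ write $P_Sz=(P_iz)_{i\in S}$.

Let $\mathbb T$ be the set of families $u=(u_i)_{i\in\beta}$ of unit vectors in $\mathbb R^2$. For $u\in\mathbb T$, define the matrix $H(u)$ by its rows:

$$H_i(u)=\begin{cases}\nabla\phi_\lambda(u_i)^TP_i,& i\in\beta,\\ \nabla\phi_\lambda(G_i(\bar x))^TP_i,& i\notin\beta.\end{cases}$$

Let $D=\{x:G_i(x)\ne0\text{ for all }i\in\beta\}$. Let $\Theta\subseteq\mathbb T$ be the set of limits of

$$\big(G_i(x^k)/\|G_i(x^k)\|\big)_{i\in\beta},\qquad x^k\in D,\quad x^k\to\bar x .$$

The set $\Theta$ is compact and does not depend on $\lambda$.

**Lemma 5** *Near $\bar x$, the differentiability points of $\Phi_\lambda$ are the points of $D$. Moreover, $\partial_B\Phi_\lambda(\bar x)=H(\Theta)$.*

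*Proof* The chain rule applies at the points of $D$ near $\bar x$. If $G_i(x)=0$, the directional derivative of the $i$th component is $N(G_i'(x)z)$ minus a linear function of $z$. The first term is even and not identically zero, so this derivative is not linear. The formula follows because $\mathbb T$ is compact and $\nabla\phi_\lambda$ is continuous and constant along open rays. □

We use the following standard facts. For the Brouwer degree, see [14, Section 2.1].

- **(F1)** The degree is homotopy invariant, and a nonzero degree implies that a preimage exists. If the map is continuously differentiable with nonsingular Jacobian near every preimage, the degree is the sum of the signs of these Jacobian determinants.
- **(F2)** Lipschitz maps of $\mathbb R^n$ send null sets to null sets.
- **(F3)** An open ball remains connected when finitely many relatively closed $C^1$ submanifolds of codimension two are removed.
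- **(F4)** A proper local homeomorphism between connected manifolds is a finite covering. It has one sheet if the target is simply connected.

## 3 The B-subdifferential

In this section $\beta\ne\emptyset$. By Lemma 5, it is enough to determine $\Theta$. For $u\in\mathbb T$ and $S\subseteq\beta$, define the polyhedral cone

$$C_S(u)=\{z\in\mathbb R^n: P_iz\in\mathbb R_+u_i\text{ for all } i\in S\}.$$

The following two sets depend only on $J$ and $\beta$:

$$\begin{aligned}\Theta^-&=\{u\in\mathbb T:\text{ for each nonempty }S\subseteq\beta,\text{ some }z\in C_S(u)\text{ has }P_Sz\ne0\},\\ \Theta^+&=\{u\in\mathbb T: C_\beta(u)\ne\{0\}\}.\end{aligned}$$

**Theorem 6** *We always have $\Theta^-\subseteq\Theta\subseteq\Theta^+$. If $F$ is affine, then $\Theta=\Theta^-$, and hence*

$$\partial_B\Phi_\lambda(\bar x)=H(\Theta^-). \tag{2}$$

*There is also a $C^\infty$ map, with the same value and Jacobian as $F$ at $\bar x$, for which $\Theta=\Theta^+$.*

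*Proof* When all $P_iz$, $i\in\beta$, are nonzero, put $\pi(z)=(P_iz/\|P_iz\|)_{i\in\beta}$. We first show that $\Theta^-$ is the closure of the range of $\pi$.

Suppose that $\pi(z^k)\to u$, and let $S\subseteq\beta$ be nonempty. The unit vectors $P_Sz^k/\|P_Sz^k\|$ have a cluster point $P_Sz\neq0$ in the range of $P_S$. Its $i$th block lies in $\mathbb R_+u_i$. Thus $u\in\Theta^-$.

Conversely, let $u\in\Theta^-$. Starting from $S_1=\beta$, choose

$$z^j\in C_{S_j}(u)\ \text{ with } P_{S_j}z^j\ne0,\qquad S_{j+1}=\{i\in S_j:P_iz^j=0\}. \tag{3}$$

After at most $|\beta|$ steps the set is empty. Put $z(\varepsilon)=\sum_j\varepsilon^jz^j$. For $i\in S_j\setminus S_{j+1}$ we have $P_iz(\varepsilon)=\varepsilon^j(P_iz^j+O(\varepsilon))$. Hence $\pi(z(\varepsilon))\to u$ as $\varepsilon\downarrow0$.

Since $G_i(\bar x+tz)=tP_iz+o(t)$, every $\pi(z)$ belongs to the closed set $\Theta$. Therefore $\Theta^-\subseteq\Theta$. If $F$ is affine, then $G_i(x)=P_i(x-\bar x)$ for $i\in\beta$, and equality holds.

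Next let $u\in\Theta$ be generated by $x^k\to\bar x$. Every cluster point of $(x^k-\bar x)/\|x^k-\bar x\|$ is a unit vector in $C_\beta(u)$. Therefore $\Theta\subseteq\Theta^+$.

For the last assertion, take a sequence $u^k$ in the compact set $\Theta^+$ that has every point of $\Theta^+$ as a cluster point. Choose unit vectors $z^k\in C_\beta(u^k)$. Write $u_i^k=(p_i^k,q_i^k)$, and set $p_i^k=q_i^k=0$ for $i\notin\beta$. Put

$$t_k=4^{-k},\qquad \delta_k=\frac{e^{-1/t_k}}{10n},\qquad x^k=\bar x+t_k(z^k+\delta_kp^k).$$

Let $\chi$ be a $C^\infty$ function supported in the unit ball, with $\chi(0)=1$. Define

$$\tilde F(x)=F(\bar x)+J(x-\bar x)+\sum_{k\ge1}t_k\delta_k\,(q^k-Jp^k)\,\chi\big(4(x-x^k)/t_k\big).$$

The summands have disjoint supports, and all derivatives of their sum tend to zero at $\bar x$. So $\tilde F$ is $C^\infty$ and has the required value and Jacobian. For $i\in\beta$,

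$$(x_i^k,\tilde F_i(x^k))=t_k(P_iz^k+\delta_ku_i^k),$$

which is a positive multiple of $u_i^k$. Thus $\Theta=\Theta^+$ for $\tilde F$. □

The two bounds agree precisely under the following transversality condition.

**(T)** For every $z\ne0$, the vectors $e_i$ and $\nabla F_i(\bar x)$, taken over all $i\in\beta$ with $P_iz=0$, are linearly independent.

**Theorem 7** *We have $\Theta^-=\Theta^+$ if and only if (T) holds. In that case (2) is valid for every continuously differentiable $F$ with the given value and Jacobian at $\bar x$. For fixed $\beta$, condition (T) holds for almost every $J$.*

*Proof* Assume (T). Let $u\in\Theta^+$, choose $0\ne z\in C_\beta(u)$, and put $S=\{i\in\beta:P_iz=0\}$. By (T) there is $z'$ with $P_iz'=u_i$ for $i\in S$. Then $\pi(z+\varepsilon z')\to u$, so $u\in\Theta^-$.

Now suppose that (T) fails at $z$, and define $S$ in the same way. There are $c_i\in\mathbb R^2$, $i\in S$, not all zero, with $\sum_{i\in S}P_i^Tc_i=0$. Let $S'=\{i\in S:c_i\ne0\}$. Choose $u\in\mathbb T$ with $u_i=P_iz/\|P_iz\|$ for $i\notin S$, and $u_i=c_i/\|c_i\|$ for $i\in S'$. Then $u\in\Theta^+$. For $z'\in C_{S'}(u)$, the numbers $c_i^TP_iz'$, $i\in S'$, are nonnegative and sum to zero. Hence $P_{S'}z'=0$, and $u\notin\Theta^-$.

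Finally, for almost every $J$ and all $S\subseteq\beta$,

$$\operatorname{rank}P_S=|S|+\operatorname{rank}J_{S,S^c}=\min\{2|S|,n\}.$$

If such a $P_S$ has a nonzero kernel, its rank is $2|S|$. This is (T). □

**Remark** Procedure (3) decides membership in $\Theta^-$ with at most $|\beta|$ linear feasibility problems. The inner estimate $\hat{\mathcal H}(\bar x)$ of [5] consists of the matrices $H(\pi(z))$ with $z_i\ne0$ for $i\in\beta$, so its closure is $H(\Theta^-)$. Describing limiting directions by successive orders of magnitude is analogous to the description of phase limit sets in [15].

## 4 The inverse function theorem

The proof is an induction on the number of degenerate indices. It needs a slightly larger class of maps. In this section $\phi=\phi_\lambda$.

**Definition 8** A map $\Phi$ from a neighbourhood of $\bar x$ to $\mathbb R^n$ is *admissible* at $\bar x$, with index set $\beta$, if the following conditions hold.

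**(A1)** For $i\in\beta$ we have $\Phi_i=\phi\circ G_i$, where $G_i$ is a $C^1$ map into $\mathbb R^2$ with $G_i(\bar x)=0$. The other components of $\Phi$ are $C^1$.

**(A2)** For $i\in\beta$, either $P_i=G_i'(\bar x)$ has rank two, or $P_i=v_il_i^T$ with $l_i\ne0$ and both entries of $v_i$ positive. We denote these two sets of indices by $\beta_2$ and $\beta_1$, respectively.

**(A3)** There is $c>0$ such that $\|\Phi'(x)z\|\ge c\|z\|$ for all $z$ and all $x\in D$ near $\bar x$, where $D=\{x:G_i(x)\ne0\text{ for all }i\in\beta\}$.

For $x$ near $\bar x$ put $\beta(x)=\{i\in\beta:G_i(x)=0\}$, and define

$$(\Psi_x(z))_i=\begin{cases}\phi(G_i'(x)z),&i\in\beta(x),\\ \Phi_i'(x)z,&i\notin\beta(x).\end{cases}$$

The map $\Psi_x$ is Lipschitz and positively homogeneous. Condition (A1) alone gives

$$\Phi(x+z)=\Phi(x)+\Psi_x(z)+o(\|z\|). \tag{4}$$

We first show that coherent orientation is automatic.

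**Lemma 9** *If $\Phi$ is admissible at $\bar x$, there is an open ball $U$ centred at $\bar x$ with the following properties.*

(i) *The set $U\setminus D$ is null, and $\det\Phi'$ has constant sign on $U\cap D$.*

(ii) *If $x\in U$ and $G_i'(x)z\ne0$ for all $i\in\beta(x)$, then $\det\Psi_x'(z)$ has this same sign, and the smallest singular value of $\Psi_x'(z)$ is at least $c$.*

(iii) *For $x\in U$, the map $\Psi_x$ is onto, and $\|\Psi_x(z)\|\ge c\|z\|$ for all $z$.*

*Proof* Choose $U$ so that (A3) holds on $U\cap D$, every $G_i'$ is nonzero on $U$, and $G_i'$ has rank two on $U$ for $i\in\beta_2$. Then $U\setminus D$ lies locally in finitely many $C^1$ hypersurfaces, so it is null. By (F3), the set

$$U_2=\{x\in U:G_i(x)\ne0\text{ for all }i\in\beta_2\}$$

is connected.

For $i\in\beta_1$ and $x\in D$ tending to $\bar x$,

$$\Phi_i'(x)=-\rho_i(x)\,l_i^T+o(1),\qquad \rho_i(x)=-\nabla\phi(G_i(x))^Tv_i .$$

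By Lemma 4(i) and compactness of the unit circle, $\rho_i$ lies between two positive constants. Let $A(x)$ have the rows $-l_i^T$ for $i\in\beta_1$, and $\Phi_i'(x)$ otherwise. Then $A$ is continuous and bounded on $U_2$, and

$$\det\Phi'(x)=\det A(x)\prod_{i\in\beta_1}\rho_i(x)+o(1),\qquad x\in D .$$

We have $|\det\Phi'(x)|\ge c^n$. After shrinking $U$, it follows that on $U\cap D$ the function $\det A$ is bounded away from zero and has the sign of $\det\Phi'$. Since $U\cap D$ is dense in the connected set $U_2$, this sign is constant. This proves (i).

For $x$ and $z$ as in (ii), we have $x+tz\in U\cap D$ for small $t>0$, and $\Phi'(x+tz)\to\Psi_x'(z)$. This proves (ii).

Euler's identity $\Psi_x(z)=\Psi_x'(z)z$ gives the inequality in (iii) for these $z$, and continuity gives it for all $z$. Thus $\Psi_x$ is proper and has a degree independent of the target point. Let $Z$ be the union of the kernels of $G_i'(x)$, $i\in\beta(x)$. The set $\Psi_x(Z)$ is null by (F2), while $\Psi_x(\mathbb R^n\setminus Z)$ is open and nonempty. Hence some value is attained, but only outside $Z$. By (ii) and (F1), the absolute value of the degree is the number of its preimages. The degree is therefore nonzero, and $\Psi_x$ is onto. □

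The next lemma reduces the problem to the homogeneous map $\Psi_{\bar x}$. It is in the spirit of [10, 11], and we include a direct proof.

**Lemma 10** *Let $\Phi$ be admissible at $\bar x$, and suppose that $\Psi_{\bar x}$ is injective. Then, for every $c'\in(0,c)$, the map $\Phi$ has a local inverse at $\bar x$ with Lipschitz constant $1/c'$.*

*Proof* By the last part of the preceding proof, $\Psi_{\bar x}$ has degree $\pm1$. Put $\bar y=\Phi(\bar x)$. Choose a closed ball $B\subset U$, with centre $\bar x$ and radius $r$, on which the remainder in (4) at $\bar x$ is at most $(c-c')\|z\|$. Then

$$\|\Phi(x)-\bar y\|\ge c'\|x-\bar x\|,\qquad x\in B. \tag{5}$$

The same bound holds along the linear homotopy from $\Phi$ to $\bar y+\Psi_{\bar x}(\cdot-\bar x)$. Therefore

$$\deg(\Phi,B,y)=\pm1\quad\text{for all } y\in V:=\{y:\|y-\bar y\|<c'r\}. \tag{6}$$

Every $y\in V$ has a preimage in $B$, and by (5) all such preimages are interior. By Lemma 9(i), (F1) and (F2), almost every $y\in V$ has exactly one.

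We claim that if $\|x-\bar x\|+\|\Phi(x)-y\|/c'<r$, then there is $x'\in B$ with

$$\Phi(x')=y,\qquad \|x'-x\|\le\|\Phi(x)-y\|/c'. \tag{7}$$

Let $x'$ minimize $h(\xi)=\|\Phi(\xi)-y\|+c'\|\xi-x\|$ on $B$. The inequality $h(x')\le h(x)$ gives the estimate in (7), so $x'$ is interior. Suppose that $w=y-\Phi(x')\ne0$. By Lemma 9(iii) there is $z$ with $\Psi_{x'}(z)=w$ and $\|z\|\le\|w\|/c$. By (4),

$$h(x'+tz)\le h(x')-t(1-c'/c)\|w\|+o(t)\qquad(t\downarrow0).$$

This contradicts minimality and proves the claim.

By (7), $\Phi$ is an open map on the interior of $B$. If a point of $V$ had two preimages in $B$, so would every point of some open set. We have seen that this is impossible. Hence $\Phi$ maps the neighbourhood $B\cap\Phi^{-1}(V)$ bijectively onto $V$.

Finally, let $y,y'$ lie in the open ball of radius $c'r/3$ about $\bar y$, and let $x\in B$ be the preimage of $y'$. By (5), the claim applies to $x$ and $y$. It gives the stated Lipschitz constant. □

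The central step is that the injectivity hypothesis always holds.

**Lemma 11** *If $\Phi$ is admissible at $\bar x$, then $\Psi_{\bar x}$ is injective.*

*Proof* We use induction on $|\beta|$, over all admissible maps. If $\beta=\emptyset$, then $\Psi_{\bar x}$ is a nonsingular linear map.

*Step 1: removing the indices of rank one.* For $i\in\beta_1$, the $i$th component of $\Psi_{\bar x}$ is $\psi_i(l_i^Tz)$, where $\psi_i(t)=\phi(tv_i)$. Euler's identity and Lemma 4(i) give $\phi(v_i)<0<\phi(-v_i)$. So $\psi_i$ is a piecewise linear bijection of $\mathbb R$.

Replace each such component by $l_i^Tz$, and call the resulting map $\Psi$. It suffices to prove that $\Psi$ is injective. Its components are $\phi(P_iz)$ for $i\in\beta_2$ and are linear otherwise. It vanishes only at $0$.

The replacement multiplies rows of the derivative by numbers from a finite set of nonzero constants. By Lemma 9(ii) and continuity, the smallest singular value of $\Psi'(z)$ is thus bounded away from zero on the set where $P_iz\ne0$ for all $i\in\beta_2$. If $\beta_2=\emptyset$, we are done.

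*Step 2: using the induction hypothesis.* Let $K=\bigcap_{i\in\beta_2}\ker P_i$. At a point $z\notin K$, the map $\Psi$ is admissible with the strictly smaller index set $\{i\in\beta_2:P_iz=0\}$. By the induction hypothesis and Lemma 10, $\Psi$ is a local homeomorphism at $z$.

*Step 3: passing to a quotient.* The form of the components gives

$$\Psi(z+k)=\Psi(z)+\Psi(k),\qquad z\in\mathbb R^n,\ k\in K. \tag{8}$$

On $K$ the map $\Psi$ is linear and injective. With $K'=\Psi(K)$, it induces a continuous, positively homogeneous map

$$Q:\mathbb R^n/K\to\mathbb R^n/K'$$

between spaces of the same dimension $d\ge2$. If $\Psi(z)=\Psi(k)$ with $k\in K$, then $\Psi(z-k)=0$ and $z=k$. Hence $Q$ vanishes only at the origin. By homogeneity, $Q$ is a proper map between the two punctured spaces.

Away from the origin, $Q$ is open because $\Psi$ and the quotient maps are open. It is also locally injective there. Indeed, let $z',z''$ be close to $z\notin K$, with $\Psi(z')-\Psi(z'')=\Psi(k)$ and $k\in K$. Then $k$ is small, and $\Psi(z')=\Psi(z''+k)$ by (8). Step 2 gives $z'=z''+k$.

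By (F4), $Q$ is a covering of the punctured spaces with a finite number $m$ of sheets.

*Step 4: counting the sheets.* If $d\ge3$, the punctured space is simply connected, so $m=1$.

Let $d=2$, and fix $i\in\beta_2$. Then $\ker P_i=K$, so $P_i$ identifies $\mathbb R^n/K$ with $\mathbb R^2$. The coordinate $y_i$ vanishes on $K'$ and so defines a nonzero linear functional on $\mathbb R^n/K'$. Its kernel, with the origin removed, consists of two open rays. The preimage of these rays under an $m$-sheeted covering has $2m$ connected components.

On the other hand, this preimage is the zero set of $\phi\circ P_i$ in $\mathbb R^n/K$, with the origin removed. Since $\phi$ is an NCP-function, that set consists of two open rays. Hence $m=1$ again.

Thus $Q$ is injective. If $\Psi(z')=\Psi(z'')$, then $z'=z''+k$ with $k\in K$. By (8), $\Psi(k)=0$, so $k=0$. □

We return to the NCP. Call $i\in\beta$ a *fold index* at $\bar x$ if $\nabla F_i(\bar x)=te_i$ for some $t<0$.

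**Theorem 12** *Let $F$ be continuously differentiable, $\bar x\in\mathbb R^n$ and $\lambda\in(0,4)$. The following statements are equivalent.*

(a) *$\Phi_\lambda$ is BD-regular at $\bar x$, and there is no fold index at $\bar x$.*

(b) *$\Phi_\lambda$ is Lipschitz invertible at $\bar x$.*

(c) *$\Phi_\lambda$ is metrically regular at $\bar x$.*

*When they hold, all elements of $\partial_B\Phi_\lambda(\bar x)$ have determinants of the same sign. The infimum of the Lipschitz constants of the local inverses is*

$$\omega=\max\{\|H^{-1}\|:H\in\partial_B\Phi_\lambda(\bar x)\}.$$

*Proof* Assume (a). Condition (A1) is clear. By Lemma 5 and boundedness of the derivatives, (A3) holds for every $c\in(0,1/\omega)$.

To check (A2), let $i\in\beta$ and suppose that $P_i$ has rank one. Then $\nabla F_i(\bar x)=te_i$, and $t\ge0$ because $i$ is not a fold index. If $t=0$, take any $z$ with positive entries. The $i$th row of $H(\pi(z))$ then vanishes by Lemma 4(i), contrary to BD-regularity. Hence $t>0$, and (A2) holds with $v_i=(1,t)^T$.

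Lemmas 10 and 11 now give (b), with Lipschitz constants arbitrarily close to $\omega$. Lemma 9(i) gives the statement on signs. If a local inverse has Lipschitz constant $k$, then $\|\Phi_\lambda'(x)z\|\ge\|z\|/k$ at nearby differentiability points. Hence $\omega\le k$.

Clearly (b) implies (c).

Assume (c), with constant $k$. Let $x$ be near $\bar x$, and let $w\in\mathbb R^n$. For small $t>0$ there is $x_t$ with

$$\Phi_\lambda(x_t)=\Phi_\lambda(x)+tw,\qquad \|x_t-x\|\le kt\|w\|.$$

By (4), a cluster point $z$ of $(x_t-x)/t$ satisfies $\Psi_x(z)=w$ and $\|z\|\le k\|w\|$. At differentiability points this says that $\|\Phi_\lambda'(x)^{-1}\|\le k$, which gives BD-regularity. At $x=\bar x$ it says that $\Psi_{\bar x}$ is onto. For a fold index $i$, the component $\phi_\lambda(z_i,tz_i)$ would be nonnegative for every $z$. So there is no fold index. □

**Corollary 13** *Let $\bar x$ solve NCP($F$). Suppose that there is no fold index and that $\Phi_\lambda$ is BD-regular at $\bar x$ for some $\lambda\in(0,4)$. Then there are a closed ball $B$ about $\bar x$ and constants $C,\delta_0>0$ with the following property. Whenever $\tilde F$ is continuous and $\delta=\max_B\|\tilde F-F\|<\delta_0$, the problem NCP($\tilde F$) has a solution in $B$, and all its solutions in $B$ lie within $C\delta$ of $\bar x$.*

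*Proof* Take $B$, $r$ and $c'$ from the proof of Lemma 10, and let $L$ be a Lipschitz constant of $\phi_\lambda$. The reformulations of the two problems differ by at most $L\delta$ on $B$. If $L\delta<c'r$, then (5), (6) and homotopy invariance show that the perturbed reformulation has a zero in $B$. By (5), every such zero $x$ satisfies $c'\|x-\bar x\|\le L\delta$. □

**Remark** Lemmas 9–11 use only that $\phi$ is a positively homogeneous NCP-function, is $C^1$ away from the origin, and has a nonpositive, nonzero gradient there. They therefore also cover the $p$-norm functions of [16] for $1<p<\infty$. Definition 8 also allows additional smooth equations, as in Karush–Kuhn–Tucker systems.

## 5 The parameter and examples

Let $\bar x$ now be a solution. Put $\alpha=\{i:\bar x_i>0\}$ and

$$m_S=\det J_{\alpha\cup S,\,\alpha\cup S},\qquad S\subseteq\beta,$$

where an empty determinant equals $1$. The solution is *b-regular* if all $m_S$ are nonzero. This implies BD-regularity of $\min\{x,F(x)\}$, which corresponds to $\lambda=0$. By Robinson's characterization [7], the solution is *strongly regular* if and only if all $m_S$ are nonzero and have the same sign.

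Write $a_i=a(u_i)$ and $b_i=b(u_i)$. Lemma 4(i) and expansion by rows give

$$\det(-H(u))=(2-\lambda/2)^{n-|\beta|}\,\Delta,\qquad \Delta=\sum_{S\subseteq\beta}m_S\prod_{i\in S}b_i\prod_{i\in\beta\setminus S}a_i . \tag{9}$$

In particular, strong regularity implies BD-regularity for every $\lambda$, as is known from [1].

**Theorem 14** *Let $\bar x$ solve NCP($F$).*

(i) *Suppose that there is no fold index and that the vectors $e_i-\nabla F_i(\bar x)$, $i\in\beta$, are linearly independent. If $\bar x$ is b-regular but not strongly regular, then $\Phi_\lambda$ fails to be BD-regular at $\bar x$ for every sufficiently small $\lambda>0$.*

(ii) *Suppose that the $2|\beta|$ vectors $e_i,\nabla F_i(\bar x)$, $i\in\beta$, are linearly independent. Then, for each $\lambda$, BD-regularity is equivalent to strong regularity.*

(iii) *If $J$ is a $P_0$-matrix, then BD-regularity does not depend on $\lambda$ and is equivalent to nonsingularity of all elements of $\partial\Phi_\lambda(\bar x)$.*

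*Proof* (i) For each $S\subseteq\beta$, choose $z^S$ such that $z_i^S-(Jz^S)_i$ is positive for $i\in S$ and negative for $i\in\beta\setminus S$. Then $\pi(z^S)\in\Theta$. By Lemma 4(iii) and (9),

$$\det\big(-H(\pi(z^S))\big)\to2^nm_S\qquad(\lambda\to0).$$

Two of the numbers $m_S$ have opposite signs. For small $\lambda$, the B-subdifferential therefore contains determinants of both signs. Theorem 12 excludes BD-regularity.

(ii) Here $P_\beta$ is onto, so $\Theta=\mathbb T$ and there is no fold index. Taking $u_i=(1,0)$ on $S$ and $u_i=(0,1)$ on $\beta\setminus S$ makes $\Delta$ a positive multiple of $m_S$. Under BD-regularity, Theorem 12 shows that all $m_S$ have the same nonzero sign.

(iii) All terms of $\Delta$ are nonnegative. By Lemma 4(i), whether a term is positive depends on $u$ but not on $\lambda$. The set $\Theta$ does not depend on $\lambda$ either. A convex combination of matrices $H(u)$ satisfies (9) with averaged coefficients $a_i,b_i$. A term that is positive for a matrix with positive weight remains positive after averaging. □

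Part (iii) shows that, at solutions of $P_0$ problems, the invertibility in Theorem 12 can also be obtained from Clarke's theorem. Example 3 shows that this is impossible in general.

Part (ii) implies that, for each fixed $\lambda$, deciding BD-regularity is co-NP-hard for affine $F$ with rational data. Given a matrix $M$, let $\mathbf 1$ be the vector of ones and take $F(x,y)=(Mx+y-\mathbf 1,\ y-\mathbf 1)$ at $(0,\mathbf 1)$. Part (ii) applies, and $m_S=\det M_{SS}$. So BD-regularity holds exactly when $M$ is a $P$-matrix, and recognizing $P$-matrices is co-NP-complete [17].

**Example 1** Let $n=1$, $F(x)=-x$ and $\bar x=0$. Then $\Phi_\lambda(x)=\sqrt{4-\lambda}\,|x|$ is BD-regular but not invertible. Hence fold indices must be excluded in Theorem 12(a).

**Example 2** Let $F(x)=(-x_1-x_2,\,-x_1-2x_2)$ and $\bar x=0$. The solution is b-regular and has no fold index. For every $\varepsilon>0$, the problem NCP($F-\varepsilon\mathbf 1$) is infeasible. So Corollary 13 is false for the minimum function. It also follows that no $\Phi_\lambda$ is BD-regular here.

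**Example 3** Let $0<\mu<\sigma$, $\bar x=(0,0,1)$ and

$$F(x)=\big(\mu x_1+\sigma x_2+x_3-1,\ \ \sigma x_1+\mu x_2-x_3+1,\ \ x_3-1\big).$$

Here $\beta=\{1,2\}$, and there is no fold index. The numbers $m_S$ are $1,\mu,\mu$ and $\mu^2-\sigma^2$. Thus the solution is b-regular but not strongly regular. Put

$$\nu=\mu+\sigma,\qquad t_0=\sqrt{(\sigma^2-\mu^2)/\mu},\qquad \ell(p,q)=\nu p-q .$$

The range of $P_\beta$ is $\{(w_1,w_2):\ell(w_1)+\ell(w_2)=0\}$. Theorem 6 and (9) give

$$\Theta=\{u:\ell(u_1)\ell(u_2)\le0\},\qquad \Delta=(a_1+\mu b_1)(a_2+\mu b_2)-\sigma^2b_1b_2 .$$

We claim that $\Phi_\lambda$ is BD-regular at $\bar x$ if and only if

$$\kappa(\nu/t_0-t_0)>|\nu-1|. \tag{10}$$

At the two vectors of Lemma 4(ii), the values of $\ell$ are $\pm(\nu-1)+\kappa(\nu/t-t)$. If (10) holds, every direction with $a\le t_0^2b$ therefore has $\ell>0$. Each $u\in\Theta$ then has an index, say $1$, with $a_1>t_0^2b_1$. This means $a_1+\mu b_1>\sigma^2b_1/\mu$, which gives $\Delta>0$.

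If (10) fails, choose $u_1$ with $a_1=t_0^2b_1$ and $\ell(u_1)\le0$, and take $u_2=(1,0)$. Then $u\in\Theta$ and $\Delta=0$. This proves the claim.

Two cases are of interest.

- *A threshold in $\lambda$.* For $\mu=1$ and $\sigma=5/4$, condition (10) reads $\kappa>5/9$. So $\Phi_\lambda$ is BD-regular, and Lipschitz invertible, exactly when $\lambda>100/81$.

- *Failure of Clarke's condition.* Let $\sigma=1-\mu$ and $1/3<\mu<1/2$. Then $\nu=1$ and $t_0<1$, so (10) holds for every $\lambda$. This also shows that the independence assumption in Theorem 14(i) is needed.

  The set $\Theta$ contains $\big((1,0),(1,1)/\sqrt2\big)$ and the same pair in reverse order. At these two directions, $(a,b)$ equals $(0,2(1-\kappa^2))$ and $(1-\kappa,1-\kappa)$, respectively. The midpoint of the two corresponding matrices has $a_i/b_i=1/(3+2\kappa)$ for $i=1,2$. Hence $\Delta<0$ at the midpoint whenever

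  $$1-2\mu>\frac1{3+2\kappa}.$$

  For each $\lambda$, this holds when $\mu$ is close enough to $1/3$. For $\lambda=2$ one can take $\mu=3/8$. Since $\Delta>0$ at the endpoints, $\partial\Phi_\lambda(\bar x)$ contains a singular matrix. Nevertheless, $\Phi_\lambda$ is Lipschitz invertible at $\bar x$ by Theorem 12.

## 6 Concluding remarks

For a smooth system, the usual hypothesis of Newton's method is also the hypothesis of the inverse function theorem. We have shown that the same is true for the Fischer–Burmeister and Kanzow–Kleinmichel reformulations, provided that there is no fold index. We have also described their B-subdifferential exactly for affine maps and under condition (T), and have given the best possible first-order bounds otherwise.

These results concern local regularity and do not compare iteration counts for different parameters. They do qualify the preference for small $\lambda$ reported in [5]. For $P_0$ problems, decreasing $\lambda$ has no effect on BD-regularity at a solution. For other problems it can destroy BD-regularity, even though the limiting minimum reformulation is BD-regular. We do not know whether BD-regularity for one value of $\lambda$ always implies it for all larger values.
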